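\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\LARGE\bf Sharp Exponents for the Number of Prominent Local Minima in Planar Pose Estimation from Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood cost for a planar pose from range measurements is nonconvex, so efficient two-step estimators begin with a consistent initial guess. We determine how nonconvex this cost can be. Consider $n$ nonnegative ranges, and count the local minima of cost at most $\lambda$ that are separated from one another by barriers of height $\eps\lambda$. Up to a power of $\log(1/\eps)$, the largest possible count is $\min\{n,\eps^{-1/2}\}\cdot\min\{n,\eps^{-2/3}\}$. It grows like $n^2$ at first and saturates at $\eps^{-7/6}$. The upper bound holds for every geometry and all variances. The lower bound has no logarithmic loss, and is attained with two tags, noise-free ranges and anchor-dependent variances. Consequently, deployments with $M$ anchors that satisfy all assumptions of the two-step theory can keep order $M^2$ spurious local minima as the number of ranging rounds tends to infinity.
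\end{abstract}

\section{INTRODUCTION}
\subsection{Background}
A robot with two or more Ultra-Wideband (UWB) tags can infer its planar pose from ranges to fixed anchors. Under Gaussian noise, the maximum likelihood (\textbf{ML}) pose minimizes a nonconvex sum of squared range residuals. Jiang et al.~\cite{jiang} avoid minimizing it globally. They compute a $\sqrt n$-consistent pose by linear least squares, apply one Gauss--Newton step, and prove that the result is asymptotically efficient.

Their analysis concerns a shrinking neighborhood of the true pose. To dispense with the consistent first step, one would need the cost to be simple elsewhere too. There is some reason to hope for this. The pose has only three parameters, and the usual squared-range surrogate is a polynomial of fixed degree, so it has a bounded number of isolated local minima for every $n$.

We show that the ML cost behaves very differently, and we find the worst case up to logarithms.

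\subsection{Related Work on Local Minima of Range Likelihoods}
The rigid body estimators of~\cite{chepuri,chen} work with squared ranges. Trawny and Roumeliotis~\cite{trawny} treat the unsquared planar pose cost by solving its stationarity equations, and turn to squared ranges because this scales poorly. For a single source, Pun and So~\cite{pun} give conditions for strong convexity and bound the number of critical points under an assumption on the noise. These two works are the closest to ours. General algebraic bounds use one auxiliary variable per square root and are exponential in $n$. The same obstacle arises in Maxwell's problem on equilibria of point charges~\cite{gns}. Vigneron~\cite{vigneron} optimizes sums of algebraic functions approximately, in time polynomial in $n$ and $1/\eps$. We know of no earlier superlinear lower bound, and no sharp upper bound, for the local minima of the pose likelihood.

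Counting only prominent features, by approximating a function with polynomials on small cells, is an idea of Yomdin~\cite{yomdin}. Buhovsky et al.~\cite{buhovsky} developed it with adaptive partitions and persistence. For a function on the unit cube in $\mathbb R^3$ with bounded second derivatives, the worst-case count has order $\eps^{-3/2}$. The range likelihood is not smooth, yet its exponent turns out to be smaller.

We also borrow three other ideas: bounded total sensitivity~\cite{langberg}, the splitting into near and far fields~\cite{greengard}, and comparison with an extremal semialgebraic curve, or talweg~\cite{dacunto}.

\subsection{Contributions}
\begin{itemize}
\item[(i)] We construct noise-free instances with two tags and order $\min\{n,\eps^{-1/2}\}\min\{n,\eps^{-2/3}\}$ local minima of relative prominence $\eps$.
\item[(ii)] We prove that no instance with nonnegative ranges has more, up to a power of $\log(1/\eps)$. The bound does not depend on the number of tags, the size of the workspace, the variances or any condition number.
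\item[(iii)] We show that order $M^2$ spurious minima can persist under all assumptions of~\cite{jiang}. Consistency of the first step therefore cannot be replaced by a residual test of fixed tolerance, even if Gauss--Newton is run to convergence.
\end{itemize}

Section~\ref{sec:model} defines the count. Section~\ref{sec:main} states the main theorem and its ingredients. Section~\ref{sec:two} returns to two-step estimation, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\textbf{Notations:} We identify the plane with $\mathbb C$. A pose is $g=(z,t)\in\mathbb C^2=\mathbb R^4$ with $|z|=1$, and it acts by $gs=zs+t$. Polynomials are real polynomials in the real coordinates. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Planar Rigid Body Localization}\label{sec:model}
\subsection{Range Measurement Model}
Measurement $k\in\{1,\dots,n\}$ involves an anchor $a_k\in\mathbb C$ in the global frame, a tag $s_k\in\mathbb C$ in the body frame, and a known height difference $h_k$. Anchors and tags may repeat. The range predicted at pose $g$ is
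\[
r_k(g)=\sqrt{|gs_k-a_k|^2+h_k^2}.
\]
Given measured ranges $d_k$ and weights $w_k=\sigma_k^{-2}>0$, the ML pose minimizes
\begin{equation}\label{ML}
\textbf{(ML)}\qquad F(g)=\sum_{k=1}^n w_k\bigl(d_k-r_k(g)\bigr)^2 .
\end{equation}
An instance is \emph{noise-free} if $d_k=r_k(g^o)$ for all $k$ and some true pose $g^o$.

\subsection{Assumptions}
The upper bound needs only the following.
\begin{assumption}\label{as:pos}
$d_k\ge0$ for all $k$.
\end{assumption}
\begin{remark}
Merging repeated measurements of one link into their weighted mean lowers $F$ by a constant. So the upper bound also holds with $n$ equal to the number of distinct links, provided the means are nonnegative.
\end{remark}

\subsection{Prominent Local Minima}
\begin{definition}
Poses $g,g'$ are \emph{$\tau$-separated} if every path between them contains a pose with $F\ge\max\{F(g),F(g')\}+\tau$.
\end{definition}
\begin{definition}
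$\mu(n,\eps)$ is the largest number of pairwise $\eps\lambda$-separated local minimizers of $F$ in $\{F\le\lambda\}$. The maximum is over all $\lambda>0$ and all instances with at most $n$ measurements that satisfy Assumption~\ref{as:pos}.
\end{definition}

This is the usual notion of prominence, or zero-dimensional persistence. Scaling the weights scales $F$, so fixing the value of $\lambda$ does not change $\mu$.

\section{The Number of Prominent Local Minima}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $n\ge1$, $0<\eps\le1/2$ and
\[
\beta(n,\eps)=\min\{n,\eps^{-1/2}\}\cdot\min\{n,\eps^{-2/3}\}.
\]
Then
\[
c\,\beta(n,\eps)\le\mu(n,\eps)\le C\,\beta(n,\eps)\log^C(2/\eps).
\]
The two inequalities are proved in Appendices~\ref{app:example} and~\ref{app:upper}.
\end{theorem}
\begin{remark}
There are three regimes:
\[
\beta(n,\eps)=\begin{cases}
n^2,& n\le\eps^{-1/2},\\
n\,\eps^{-1/2},& \eps^{-1/2}\le n\le\eps^{-2/3},\\
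\eps^{-7/6},& n\ge\eps^{-2/3}.
\end{cases}
\]
Under the Gaussian model the true pose has expected cost $n$, and one unit of log-likelihood is two units of $F$. Take $\lambda=2n$ and $\eps=1/n$. Then the worst-case number of minima of cost at most $2n$, separated by one unit of log-likelihood, is $n^{7/6+o(1)}$.
\end{remark}

\subsection{A Deployment with Many Local Minima}
We build one group of anchors for translation and one for rotation. For translation, we first find a continuous distribution of anchors whose noise-free cost is exactly constant on a disc. Sampling this distribution on a lattice of spacing $\rho$ then leaves a ripple of height of order $\rho^3$.

\begin{lemma}\label{lem:plane}
There are absolute constants $L\ge2$ and $\rho_0>0$ with the following property. Put $x^o=2\ii L$. For $0<\rho\le\rho_0$ there are $O(\rho^{-2})$ non-collinear points $a\ne x^o$ and weights $w_a>0$ such that
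\begin{equation}\label{eq:f}
f(x)=\sum_a w_a\bigl[(|x^o-a|-|x-a|)^2+(\re x)^2\bigr]
\end{equation}
is at most $C$ on each of at least $c\rho^{-2}$ closed squares $Q\subset\{|x|\le1/4\}$. These squares have disjoint interiors, and
\[
\min_{\partial Q}f\ge\min_Qf+c\rho^3 .
\]
The proof is in Appendix~\ref{app:plane}.
\end{lemma}

The term $(\re x)^2$ will come from the ranges between these anchors and the second tag. The group for rotation is explicit.

\begin{lemma}\label{lem:line}
For each integer $J\ge3$ there are $J+2$ numbers $b>0$ and weights $v_b>0$ such that $\varphi(y)=\sum_bv_b(b-|y-b|)^2$ satisfies
\[
\varphi(y)=J^2-J+(y-j)^2
\]
whenever $j\in\{J,\dots,2J\}$ and $|y-j|\le1/2$.
\end{lemma}

A long baseline between the tags decouples the two groups, so their numbers of minima multiply.

\begin{theorem}\label{thm:example}
Let $0<\rho\le\rho_0$ and $J\ge3$. There is a noise-free instance with two tags and $O(\rho^{-2}+J)$ non-collinear anchors, all at one height, with the following properties.
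\begin{itemize}
\item[(a)] Every tag ranges with every anchor, all ranges are positive, and the weight depends only on the anchor.
\item[(b)] The pose space contains at least $cJ\rho^{-2}$ compact boxes $X$ with disjoint interiors on which $F\le C$ and
\[
\min_{\partial X}F\ge\min_XF+c\min\{\rho^3,J^{-2}\}.
\]
\item[(c)] On these boxes the first tag is at distance at least $1$ from its true position.
\end{itemize}
Lemma~\ref{lem:line} and this theorem are proved in Appendix~\ref{app:example}.
\end{theorem}
\begin{remark}
The exponent $7/6$ does not need unequal variances. Perturb the weights to rational numbers, clear denominators, and replace each anchor by that many co-located copies. This gives $c\eps^{-7/6}$ minima with equal variances, although the number of anchors is no longer controlled.
\end{remark}

\subsection{The Matching Upper Bound}\label{sec:upper}
Fix an instance satisfying Assumption~\ref{as:pos}. Normalize $\lambda=1$ and suppose that $\{F\le1\}$ is nonempty. Let $\eta=\eps/C_0$, where $C_0$ is a large absolute constant, and let $D=\lceil\log(1/\eta)\rceil$.

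The first lemma removes all dependence on the geometry. It encloses the sublevel set in a simple set on which $F$ is nearly a polynomial minus a convex function.

\begin{lemma}\label{lem:env}
There is a compact set of poses $\Omega\supset\{F\le1\}$, defined by $O(1)$ quadratic equations and inequalities, such that $E_k=\max_\Omega|d_k-r_k|$ satisfies
\begin{equation}\label{eq:sens}
\sum_kw_kE_k^2\le C .
\end{equation}
Put $\mathcal S=\{k:0<d_k\le2E_k\}$ and $H=\sum_{k\in\mathcal S}2w_kd_kr_k$. There is a polynomial $A$ of degree $O(D)$ with
\begin{equation}\label{eq:dc}
|F-(A-H)|\le C\eta\quad\text{on }\Omega .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:pairs}
$\Omega$ contains at most $n^2D^{O(1)}$ pairwise $\eps$-separated poses.
\end{lemma}

\begin{lemma}\label{lem:slice}
For each $z_0$, the slice $\Omega\cap\{z=z_0\}$ contains at most $\min\{n,\eta^{-2/3}\}D^{O(1)}$ pairwise $\eps/2$-separated poses.
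\end{lemma}

The last lemma shows that few slices are needed. We have no control over the derivatives of $A$, so the slices must be adapted to the instance.

\begin{lemma}\label{lem:talweg}
For every finite $G\subset\Omega$ there is a set $Z$ of at most $\eta^{-1/2}D^{O(1)}$ rotations with the following property. Each $g\in G$ is joined to a pose with rotation in $Z$ by a path in $\Omega$ on which $F\le F(g)+C\eta$.
\end{lemma}

Lemmas~\ref{lem:env}--\ref{lem:talweg} are proved in Appendices~\ref{app:env}--\ref{app:talweg}.

\begin{remark}
For a single source, that is, all $s_k=0$, the worst-case count is $\min\{n,\eps^{-2/3}\}$ up to the same logarithmic factors. The upper bound is Lemma~\ref{lem:slice}, since $F$ does not depend on $z$. The lower bound is Lemma~\ref{lem:plane}, with one distant anchor on the real axis supplying the terms $(\re x)^2$.
\end{remark}

\section{Consequences for Two-Step Estimation}\label{sec:two}
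In the repeated ranging model of~\cite{jiang}, every anchor--tag pair is measured $T$ times with independent Gaussian errors of known variance. Let $F_T$ be the resulting cost~\eqref{ML} and $n$ the total number of measurements.

\begin{theorem}\label{thm:stat}
Let $M$ be sufficiently large and $\gamma>0$. There are a deployment with two tags and at most $M$ anchors, a true pose, and anchor-dependent variances that satisfy Assumptions~1--5 of~\cite{jiang} and have the following property. Almost surely, for all large $T$, the cost $F_T$ has at least $cM^2$ local minimizers such that:
\begin{itemize}
\item[(a)] each has $F_T\le(1+\gamma)n$ and $\nabla F_T=0$;
\item[(b)] they are pairwise $\tau T$-separated, with $\tau>0$ independent of $T$;
\item[(c)] each misplaces the first tag by at least $1$.
\end{itemize}
The proof is in Appendix~\ref{app:stat}.
\end{theorem}
\begin{remark}
The true pose has cost $(1+o(1))n$. Each of these minimizers thus fits the data within any tolerance fixed in advance, and a Gauss--Newton step does not move it. This does not contradict~\cite{jiang}, whose consistent first step eventually avoids all of them. The deployments are adversarial: they use a long baseline, and the spurious poses place the tags among the anchors. We make no claim about typical deployments.
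\end{remark}

\section{Conclusion and Future Work}\label{sec:end}
For nonnegative ranges, we determined the worst-case number of prominent local minima of the planar pose likelihood up to a power of $\log(1/\eps)$. Translation contributes the exponent $2/3$ and rotation the exponent $1/2$.

Two questions remain open here. Our upper bound diverges as $\eps\to0$ with $n$ fixed, so it does not decide whether the number of all isolated local minima is $O(n^2)$. We also do not know the corresponding exponents for spatial poses.

\useRomanappendicesfalse
\appendices

\section{Proof of Lemma~\ref{lem:plane}}\label{app:plane}
Write $K(x,a)$ for the bracket in~\eqref{eq:f}. Then
\begin{align*}
\frac{K(x,a)}{2|x^o-a|}&=q(x,a)-|x-a|,\\
q(x,a)&=\frac{|x^o-a|^2+|x-a|^2+(\re x)^2}{2|x^o-a|}.
\end{align*}
For a measure or density $m$, put $U_m(x)=\int|x-a|\,dm(a)$ and
\[
f_m(x)=K(x,\ii L)+\int q(x,a)\,dm(a)-U_m(x).
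\]
If $m$ is a finite positive combination of point masses away from $x^o$, then $f_m$ has the form~\eqref{eq:f}.

\subsection{A density with constant cost on a disc}
Let $m_0(a)=c_0(1+|a|^2)^{-5/2}$. The function $U_{m_0}$ is smooth and radial, and $\Delta U_{m_0}(0)=\int m_0(a)|a|^{-1}da>0$. Hence we can fix $c_0>0$ so that
\[
u_0(x)=|x|^2+U_{m_0}(0)-U_{m_0}(x)
\]
vanishes at $0$ together with its derivatives of order at most three.

Fix a smooth cutoff $0\le\chi\le1$, supported in $|x|\le1$ and equal to $1$ on $|x|\le1/2$. For $0<r\le1/2$ and $u$ smooth on the unit disc, define
\[
\mathcal Ku=\frac1{2\pi}\Delta(-\Delta)^{1/2}\bigl(\chi(\cdot/r)u\bigr).
\]
This is a smooth function, and it has two properties:
\begin{align}
U_{\mathcal Ku}&=\chi(\cdot/r)u,\label{eq:inv}\\
|\mathcal Ku|&\le Cr^{-3}\|u(r\,\cdot)\|_{C^4(|x|\le1)}\,m_0.\label{eq:dom}
\end{align}

To see this, let $\psi$ be smooth and supported in the unit disc, and put $v=(-\Delta)^{1/2}\psi$. For $|a|\ge2$, $v(a)$ is a constant multiple of $\int\psi(y)|a-y|^{-3}dy$. Also $\Delta v=(-\Delta)^{1/2}\Delta\psi$ is bounded by $C\|\psi\|_{C^4}$. Together these give $|\Delta v(a)|\le C\|\psi\|_{C^4}(1+|a|)^{-5}$, and~\eqref{eq:dom} follows by scaling. The decay of $v$ permits integration by parts, so
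\[
\int|x-a|\,\Delta v(a)\,da=\int\frac{v(a)}{|x-a|}\,da=2\pi\psi(x).
\]
The last step is the Riesz potential formula~\cite[Ch.~V]{stein}. This proves~\eqref{eq:inv}.

Since $\|u_0(r\,\cdot)\|_{C^4}=O(r^4)$, we can fix $r$ with $|\mathcal Ku_0|\le m_0/4$. Define
\begin{align*}
u_L(x)&=K(x,\ii L)-|x|^2,\\
P_m(x)&=\int\bigl(q(x,a)-q(0,a)\bigr)m(a)\,da .
\end{align*}
As $L\to\infty$, we have $L-|x-\ii L|\to\operatorname{Im}x$ in $C^4$ on the unit disc. Hence $u_L\to0$ in that norm.

Give continuous densities the norm $\|m\|=\sup|m|/m_0$. The coefficients of the quadratic polynomial $P_m$ are at most
\[
C\|m\|\int\frac{(1+|a|)m_0(a)}{|x^o-a|}\,da .
\]
The integral tends to $0$ as $L\to\infty$, because its numerator is bounded and integrable. By~\eqref{eq:dom}, the linear map $m\mapsto\mathcal KP_m$ has norm tending to $0$. So for a large fixed $L\ge2$ the equation
\[
m=m_0+\mathcal K(u_0+u_L+P_m)
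\]
has a solution with $|m-m_0|\le m_0/2$. This solution is positive, and the equation shows that it is smooth. By~\eqref{eq:inv},
\[
U_m=U_{m_0}(0)+|x|^2+u_L+P_m\quad\text{on }|x|\le r/2 .
\]
Therefore $f_m$ equals a constant $f_*$ on that disc. From now on $r$, $L$ and $m$ are fixed, and $|x|\le r/2\le1/4$.

\subsection{Discretization}
Split $m=m_1+m_2$ with $m_1=\chi(\cdot/2)m$. The density $m_2$ is supported in $|a|\ge1$. There we have $|x-a|=|a|\,|(1-x/a)^{1/2}|^2$. Truncating the binomial series at degree $p$ gives a polynomial in $x$ with $O(p^2)$ coefficients and error $O(4^{-p}|a|)$.

We use the Richter--Tchakaloff theorem~\cite{bayer}. It says that if $N$ real functions are integrable for a positive measure concentrated on a set, then a positive combination of at most $N$ point masses in that set gives them the same integrals. Apply it to $m_2$ on $\{|a|\ge1,\ a\ne x^o\}$. The functions are the coefficients above, the coefficients of $q(\cdot,a)$, and $|a|$. With $p=O(\log(1/\rho))$, this replaces $m_2$ by $O(\log^2(1/\rho))$ point masses and changes $f_m$ by $O(\rho^4)$.

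Replace $m_1$ by $\sum_{a\in\rho\mathbb Z^2}\rho^2m_1(a)\delta_a$. This has $O(\rho^{-2})$ atoms, which are not collinear for small $\rho$. The function $m_1q(x,\cdot)$ is smooth and compactly supported, so its integral changes by $O(\rho^4)$.

It remains to treat $\psi_x(a)=m_1(a)|a-x|$. With kernel $e^{-2\pi\ii\xi\cdot a}$, the Fourier transform of $|a|$ is a tempered distribution that equals $-(2\pi)^{-2}|\xi|^{-3}$ away from $0$. Convolving with the Schwartz transform of $m_1(x+\cdot)$ gives, uniformly in $x$ and for $|\xi|\ge1$,
\[
\widehat{\psi_x}(\xi)=-e^{-2\pi\ii\xi\cdot x}\frac{m(x)}{4\pi^2|\xi|^{3}}+O(|\xi|^{-4}).
\]
By Poisson summation, the lattice sum of $\psi_x$ exceeds its integral by $\sum_{l\in\mathbb Z^2\setminus0}\widehat{\psi_x}(l/\rho)$. So the fully discretized cost is
\begin{align}
f(x)&=f_*+\rho^3m(x)V(x/\rho)+O(\rho^4),\label{eq:ripple}\\
V(y)&=\frac1{4\pi^2}\sum_{l\in\mathbb Z^2\setminus0}\frac{e^{2\pi\ii l\cdot y}}{|l|^3}.\nonumber
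\end{align}

\subsection{The minima of the ripple}
Let $\vartheta_s(y)=\sum_{j\in\mathbb Z}e^{-sj^2}e^{2\pi\ii jy}$. From $|l|^{-3}=c\int_0^\infty s^{1/2}e^{-s|l|^2}ds$ we get
\[
V(y_1,y_2)=c\int_0^\infty s^{1/2}\bigl(\vartheta_s(y_1)\vartheta_s(y_2)-1\bigr)\,ds .
\]
With $\omega=e^{-s}$, Jacobi's product formula reads
\[
\vartheta_s(y)=\prod_{j\ge1}(1-\omega^{2j})(1+2\omega^{2j-1}\cos2\pi y+\omega^{4j-2}).
\]
So $\vartheta_s$ is positive, and its only minimizer in $[0,1]$ is $1/2$. Hence the only minimizer of the continuous function $V$ in $[0,1]^2$ is the center.

On a square of the lattice $\rho\mathbb Z^2$ inside $|x|\le r/2$, the density $m$ is at least $c$ and varies by $O(\rho)$. For small $\rho$, \eqref{eq:ripple} shows that $f$ on the boundary exceeds $f$ at the center by $c\rho^3$. There are at least $c\rho^{-2}$ such squares, and $f\le C$ on them. \hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:line}, Theorem~\ref{thm:example} and the Lower Bound}\label{app:example}
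\emph{Lemma~\ref{lem:line}.} Give $b=J-\frac12$ the weight $J/(2J-1)$. For $J\le l<2J$, give $b=l+\frac12$ the weight $1/(2l+1)$. These weights sum to at most $\frac35+\frac12\ln2<1$. Give $b=3J$ the remaining weight, so that the total is $1$.

We have $(b-|y-b|)^2=y^2-4b\max\{y-b,0\}$. For $|y-j|\le\frac12$ this gives
\begin{align*}
\varphi(y)&=y^2-2J\bigl(y-J+\tfrac12\bigr)-2\sum_{l=J}^{j-1}\bigl(y-l-\tfrac12\bigr)\\
&=(y-j)^2+J^2-J .
\end{align*}

\emph{Theorem~\ref{thm:example}.} Fix $\rho$ and $J$, and let $R$ be large. Put the tags at $0$ and $R^3$, and let the true pose be $(1,x^o)$. The first group of anchors consists of the points $a$ of Lemma~\ref{lem:plane}, with weights $w_a$. The second consists of the points $R^3+\ii Rb$, with weights $v_b/(JR)^2$. For large $R$ all true ranges are positive.

Write $z=e^{\ii y/R^2}$ and let $(t,y)$ range over a fixed compact set. The first tag is at $t$ and the second is at $R^3+t+\ii Ry+O(1/R)$. As $R\to\infty$, the four kinds of links behave as follows, uniformly in $(t,y)$.
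\begin{itemize}
\item First tag, first group: the residual is $|x^o-a|-|t-a|$.
\item Second tag, first group: the range is $R^3+\re(t-a)+o(1)$. As $\re x^o=0$, the residual is $-\re t+o(1)$.
\item First tag, second group: the residual is at most $|t-x^o|$ in absolute value, and the weight tends to $0$.
\item Second tag, second group: the residual is $R(b-|y-b|)+O(1)$.
\end{itemize}
Hence $F\to f(t)+\varphi(y)/J^2$ uniformly. Take the boxes $Q\times[j-\frac12,j+\frac12]$ for $J\le j\le2J$. The limit function satisfies (b) by Lemmas~\ref{lem:plane} and~\ref{lem:line}, so $F$ does too for large $R$. Part (c) holds because $|t|\le1/4$ and $|x^o|\ge4$.

\emph{Lower bound in Theorem~\ref{thm:main}.} Choose a minimizer of $F$ in each box. It is interior, so it is a local minimizer. A path between two of them crosses the boundary of both boxes, so they are $c\min\{\rho^3,J^{-2}\}$-separated.

For a small absolute $c_1$, take
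\[
\rho^{-2}=c_1\min\{n,\eps^{-2/3}\},\quad J=\lfloor c_1\min\{n,\eps^{-1/2}\}\rfloor .
\]
Then there are at most $n$ measurements, and the separation is at least $\eps\lambda$, where $\lambda$ is the constant bounding $F$ in (b). If these choices violate $\rho\le\rho_0$ or $J\ge3$, then $\beta(n,\eps)=O(1)$ and the bound $\mu\ge1$ suffices. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
Let $\Phi(g)=(1,|t|^2,z,t,z\bar t)\in\mathbb R^8$. On poses, each $u_k=r_k^2-d_k^2$ is a linear function of $\Phi$.

The set $\{F\le1\}$ is compact. Choose poses $g_1,\dots,g_j$ in it, with $j\le8$, whose images form a basis of the span of $\Phi(\{F\le1\})$ with the largest possible volume. Define
\[
\Omega=\Bigl\{g:\ \Phi(g)=\sum_i\alpha_i\Phi(g_i)\text{ with all }|\alpha_i|\le1\Bigr\}.
\]
By Cramer's rule, $\Omega\supset\{F\le1\}$. It is compact and has the required description. On it, $|u_k|\le8\max_i|u_k(g_i)|$.

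Put $\psi_k(x)=x^2/(d_k^2+x)$ for $x>0$, and $\psi_k(0)=0$. This function is increasing, and $\psi_k(8x)\le64\psi_k(x)$. Since $d_k\ge0$,
\[
\tfrac12(d_k^2+|u_k|)\le(d_k+r_k)^2\le4(d_k^2+|u_k|),
\]
and therefore
\[
\tfrac14\psi_k(|u_k|)\le(d_k-r_k)^2\le2\psi_k(|u_k|).
\]
It follows that $E_k^2\le512\sum_i(d_k-r_k(g_i))^2$. Multiplying by $w_k$ and summing gives~\eqref{eq:sens}.

We now construct $A$. If $d_k=0$ or $k\in\mathcal S$, measurement $k$ contributes the polynomial $w_k(d_k^2+r_k^2)$ to $F+H$. Otherwise $d_k>2E_k$, so $x=r_k^2/d_k^2$ lies in $[1/4,9/4]$ on $\Omega$, and
\[
(d_k-r_k)^2=u_k^2d_k^{-2}(1+\sqrt x)^{-2}.
\]
The Taylor series of $(1+\sqrt x)^{-2}$ at $5/4$ converges geometrically on this interval. Truncating it at degree $O(D)$ gives relative error at most $\eta$. By~\eqref{eq:sens} the total error is $O(\eta)$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:pairs} and~\ref{lem:slice}}\label{app:cells}
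\subsection{Semialgebraic preliminaries}
Call a subset of a Euclidean space of bounded dimension \emph{tame} if it is described by sign conditions on $D^{O(1)}$ polynomials of degree $D^{O(1)}$. The coefficients are arbitrary real numbers. A map is tame if its graph is. We use the following standard consequences of cylindrical algebraic decomposition~\cite[Chs.~5 and~11]{bpr}.
\begin{itemize}
\item[(T1)] A set defined from tame sets by a first-order formula of bounded length is tame.
\item[(T2)] A tame set is a disjoint union of $D^{O(1)}$ connected tame cells. The nonempty fibers of each cell over an initial block of coordinates are connected. Components of semialgebraic sets are path-connected.
\item[(T3)] A tame relation has a tame selection. The domain of a tame map of one variable splits into $D^{O(1)}$ points and open intervals, and on each interval the map is $C^1$ with monotone coordinates.
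\end{itemize}

We also use a descent principle. Let $P$ be a polynomial, $X$ a compact semialgebraic set and $g\in X$. Minimizing $P$ over the component of $g$ in $X\cap\{P\le P(g)\}$ gives a local minimizer of $P$ on $X$. It is joined to $g$ by a path in that component.

\begin{lemma}\label{lem:count}
Let $X\subset\Omega$ be compact and tame. Suppose $|F-P|\le\tau/3$ on $X$ for a polynomial $P$ of degree $O(D)$. Then $X$ contains at most $D^{O(1)}$ pairwise $\tau$-separated poses.
\end{lemma}
\begin{proof}
By (T1) and (T2), the set of local minimizers of $P$ on $X$ has $D^{O(1)}$ components. Along a piecewise $C^1$ path in this set, $P$ has zero derivative. So $P$ is constant on each component. If $g$ and $g'$ descend to the same component, they are joined by a path in $X$ with $P\le\max\{P(g),P(g')\}$. On this path $F\le\max\{F(g),F(g')\}+2\tau/3$, so they are not $\tau$-separated.
\end{proof}

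By~\eqref{eq:dc} and Lemma~\ref{lem:count}, it suffices to cover the set in question by few compact tame sets on which $H$ is within $O(\eta)$ of a polynomial of degree $O(D)$. We may assume $\mathcal S\neq\emptyset$. Below, all indices are in $\mathcal S$, so $d_k\le2E_k$ and $r_k\le3E_k$ on $\Omega$. In particular $H\le C$ on $\Omega$.

Call $k$ \emph{regular} on a set if $r_k\in[\ell/2,3\ell/2]$ there for some $\ell>0$. In that case, the Taylor series of the square root approximates $r_k$ with relative error $\eta$ by a polynomial of degree $O(D)$ in $r_k^2$. All regular terms of $H$ together then cause an error $O(\eta)$.

\subsection{Proof of Lemma~\ref{lem:pairs}}
For $g\in\Omega$ put $\delta_k=\max\{r_k(g),\eta E_k\}\in[\eta E_k,3E_k]$. Choose $i$ to minimize $\delta_i$. Then choose $j$ to minimize $\delta_j/|s_j-s_i|$ among the indices with $s_j\ne s_i$. If there are none, omit $j$.

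For $l\in\{i,j\}$, let $Q_l$ be a closed dyadic square that contains $gs_l$ and has side in $(\delta_l/200,\delta_l/100]$. There are $O(D)$ possible sides. Since $|gs_l-a_l|\le\delta_l$, there are $O(1)$ possible squares of each side. So $\Omega$ is covered by $O(n^2D^2)$ sets
\[
X=\{g'\in\Omega:\ g's_i\in Q_i,\ g's_j\in Q_j\}.
\]

For each $X$, fix a pose $g$ that produces it. For $g'\in X$ put $e_k=g's_k-gs_k$. Then
\[
e_k=e_i+\zeta(e_j-e_i),\qquad\zeta=\frac{s_k-s_i}{s_j-s_i},
\]
and $e_k=e_i$ if $j$ was omitted. Our choices give $\delta_i\le\delta_j$, $\delta_i\le\delta_k$ and $|\zeta|\delta_j\le\delta_k$. Hence
\[
|r_k(g')-r_k(g)|\le|e_k|\le\frac{\delta_i+2|\zeta|\delta_j}{50}\le\frac{3\delta_k}{50}.
\]
If $\delta_k=r_k(g)$, then $k$ is regular on $X$. Otherwise $r_k\le2\eta E_k$ on $X$. Dropping all terms of the second kind changes $H$ by $O(\eta)$, by~\eqref{eq:sens}. \hfill$\blacksquare$

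\subsection{Proof of Lemma~\ref{lem:slice}}
Put $W=\sum_{\mathcal S}w_k$ and $\nu_k=2w_kd_k$. Two translations in the slice differ by at most $6E_k$ for every $k\in\mathcal S$. By~\eqref{eq:sens}, the slice therefore lies in a square of side $\ell_0=CW^{-1/2}$. By Cauchy--Schwarz, $\sum\nu_k\le CW^{1/2}$.

Call $k$ \emph{near} a square of side $\ell$ if $r_k\le2\ell$ at its center. Starting from the square above, split a square into four whenever $\ell\sum_{k\text{ near}}\nu_k>\eta$.

Each index is near $O(1)$ squares of a given side. At side $2^{-j}\ell_0$, the number of squares that are split is thus
\[
O\bigl(\min\{n,\ 2^{-j}/\eta,\ 4^j\}\bigr)=O\bigl(\min\{n,\eta^{-2/3}\}\bigr).
\]
The second entry also shows that splitting stops after $O(D)$ levels. So there are $O(D\min\{n,\eta^{-2/3}\})$ final squares.

On a final square, the near indices have $r_k\le3\ell$ and contribute at most $3\eta$ to $H$. All other indices are regular. Intersecting the final squares with the slice gives the required cover. \hfill$\blacksquare$

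\section{Proof of Lemma~\ref{lem:talweg}}\label{app:talweg}
\subsection{Replacing $H$ by a linear function}
Choose a real $4\times4$ matrix $B$ with $|B(z,t)|^2=\sum_{\mathcal S}w_k|zs_k+t|^2$ on $\mathbb C^2$. For $g,g'\in\Omega$ and $k\in\mathcal S$ we have $|gs_k-g's_k|\le6E_k$. So $B\Omega$ has diameter $O(1)$.

By Assumption~\ref{as:pos}, the formula for $H$ defines a convex function on all of $\mathbb C^2$. Cauchy--Schwarz and~\eqref{eq:sens} give $|H(g)-H(g')|\le C_1|B(g-g')|$ for an absolute $C_1$. Every subgradient of $H$ therefore has the form $B^\top p$ with $|p|\le C_1$.

Put $A_p(g)=A(g)-p\cdot Bg$. If $B^\top p$ is a subgradient at $g\in\Omega$, then~\eqref{eq:dc} yields
\begin{equation}\label{eq:major}
F(g')-F(g)\le A_p(g')-A_p(g)+C\eta\quad(g'\in\Omega).
\end{equation}

Let $\Gamma$ be the tame set of pairs $\gamma=(g,p)$ such that $|p|\le C_1$ and $g$ is a local minimizer of $A_p$ on $\Omega$. For $\gamma\in\Gamma$ put
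\[
Y_\gamma=\{g'\in\Omega:\ A_p(g')\le A_p(g)+\eta\}.
\]
Let $x(\gamma)$ be the value of $\re z$ at $g$. Let $v(\gamma)$ be the maximum of $\re z$ on the component of $g$ in $Y_\gamma$. Put $I_\gamma=[x(\gamma),v(\gamma)]$.

Take a pose of $G$, choose a subgradient $B^\top p$ there, and descend on $A_p$. This gives some $\gamma\in\Gamma$. From there we can continue inside $Y_\gamma$ to any value of $\re z$ in $I_\gamma$. By~\eqref{eq:major}, $F$ exceeds its initial value by at most $C\eta$ along the whole path.

Each value of $\re z$ corresponds to at most two rotations. Moreover, finitely many closed intervals can be pierced by as many points as their largest pairwise disjoint subfamily has members. So it remains to prove the following.

\emph{Claim.} A finite family of pairwise disjoint intervals $I_\gamma$ has at most $\eta^{-1/2}D^{O(1)}$ members.

\subsection{The function $v$ is tame}
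Decompose $\{(\gamma,g'):\gamma\in\Gamma,\ g'\in Y_\gamma\}$ into cells $Y^i$ as in (T2). For each pair $i,j$, the set of $\gamma$ for which the closure of the fiber $Y^i_\gamma$ meets $Y^j_\gamma$ is tame. The polynomials defining all these sets have $D^{O(1)}$ realizable sign vectors.

For a fixed sign vector, the adjacency graph of the nonempty fibers is fixed. The components of $Y_\gamma$ are the unions of fibers over the components of this graph. So the relation ``$g'$ lies in the component of $g$ in $Y_\gamma$'' is tame. By (T1), so is $v$.

\subsection{Proof of the claim}
Choose $\kappa>0$ smaller than every gap between the given intervals. By (T3), for $\xi\in x(\Gamma)$ there is a tame selection $\gamma(\xi)=(g(\xi),p(\xi))\in\Gamma$ with $x(\gamma(\xi))=\xi$ and
\begin{equation}\label{eq:select}
v(\gamma(\xi))<\kappa+\inf\{v(\gamma):\gamma\in\Gamma,\ x(\gamma)=\xi\}.
\end{equation}
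Its complexity does not depend on $\kappa$, which enters only as a coefficient.

Apply (T3) to $\xi\mapsto(g(\xi),Bg(\xi),p(\xi))$. On each resulting interval, the curve $(Bg(\xi),p(\xi))$ has monotone coordinates and diameter $O(1)$, hence length $O(1)$. Subdivide until every arc has length at most $\sqrt\eta$. This partitions $x(\Gamma)$ into $\eta^{-1/2}D^{O(1)}$ points and intervals.

Let $\xi<\xi'$ lie in one such interval, and let $u\in[\xi,\xi']$. The curve $g(\cdot)$ lies in $\Omega$, and $g(u)$ is a local minimizer of $A_{p(u)}$ on $\Omega$. So $\nabla A_{p(u)}(g(u))\cdot\dot g(u)=0$, and
\[
\frac{d}{du}A_{p(\xi)}(g(u))=\bigl(p(u)-p(\xi)\bigr)\cdot B\dot g(u).
\]
The first factor has norm at most $\sqrt\eta$, and $\int_\xi^{\xi'}|B\dot g|\le\sqrt\eta$. Thus $A_{p(\xi)}$ rises by at most $\eta$ along the arc. The arc therefore lies in $Y_{\gamma(\xi)}$, which gives $v(\gamma(\xi))\ge\xi'$.

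By~\eqref{eq:select}, every $\gamma$ with $x(\gamma)=\xi$ has $v(\gamma)>\xi'-\kappa$. By the choice of $\kappa$, the numbers $\xi$ and $\xi'$ cannot both be left endpoints of the given intervals. So each piece of the partition contains at most one left endpoint. \hfill$\blacksquare$

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}
Let $G\subset\{F\le1\}$ be a finite set of pairwise $\eps$-separated poses. If $n\le\eps^{-1/2}$, then $\beta=n^2$ and Lemma~\ref{lem:pairs} applies.

Otherwise, move each pose of $G$ along the path given by Lemma~\ref{lem:talweg}. Take $C_0$ so large that $C\eta<\eps/2$. The endpoints are then pairwise $\eps/2$-separated, and in particular distinct. Indeed, a path violating this could be joined to the two paths already used, and would violate the $\eps$-separation of the starting poses.

The endpoints lie in at most $\eta^{-1/2}D^{O(1)}$ slices. By Lemma~\ref{lem:slice},
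\[
|G|\le\eta^{-1/2}\min\{n,\eta^{-2/3}\}D^{O(1)},
\]
which is the stated bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
Use Theorem~\ref{thm:example} with $\rho^{-2}$ and $J$ both a small constant times $M$. Let $F$ be its noise-free cost and $n_0$ its number of links, so that $n=n_0T$. Scale the weights so that $F\le\gamma n_0/2$ on the boxes, and set $\sigma_k^2=1/w_k$.

The heights are equal and the noise is Gaussian. The anchors form a fixed non-collinear set, and each is used equally often. Moving the origin of the body frame off the line through the two tags only reparameterizes the poses. Hence Assumptions~1--5 of~\cite{jiang} hold.

Let $e_{k\ell}$ be the error of link $k$ in round $\ell$, and let $\bar e_k$ be its mean over the rounds. Then
\[
\frac{F_T}{T}=F+2\sum_kw_k\bar e_k(d_k-r_k)+\frac1T\sum_{k,\ell}w_ke_{k\ell}^2 .
\]
By the strong law of large numbers, $F_T/T\to F+n_0$ almost surely, uniformly on the boxes. For large $T$, each box therefore has an interior minimizer of $F_T$. These minimizers satisfy (b), (c) and the cost bound in (a).

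For large $T$ the mean ranges $d_k+\bar e_k$ are positive. Then $F_T$ is a smooth function minus a positive combination of the $r_k$, each of which is convex in $t$. If some $r_k$ vanished at a local minimizer $(z,t)$, we would have
\[
F_T(z,t+u)+F_T(z,t-u)-2F_T(z,t)<0
\]
for all small $u\ne0$, which is impossible. So $F_T$ is differentiable at each local minimizer, and its gradient vanishes there. \hfill$\blacksquare$

\end{document}
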